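# Reinforcement Learning for Respondent-Driven Sampling on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive respondent-driven sampling (RDS) tunes incentives while a study is under way. Existing regret guarantees treat recruitment as a correctly specified branching process. A real study runs once, on a finite and unobserved network, and uses up the people it recruits. We determine what can be learned in this setting with no model for the network. For Markov recruitment with bounded local rates, a finite library of allocation rules, and a fixed duration, the minimax regret of a study with budget $n$ is $n\exp\{-\Theta(\sqrt{\log n})\}$. One design therefore has vanishing regret per unit of budget on every network, even against an oracle that sees the network, and no design achieves a polynomial rate. The longest duration for which such a guarantee is possible is of order $\log\log n$. On well-connected networks, we also obtain sublinear regret from a single seed with no limit on duration.

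---

Respondent-driven sampling reaches hidden populations by giving participants coupons with which to recruit their contacts (Heckathorn, 1997). Weltz et al. (2025) proposed choosing these coupons by reinforcement learning, so as to maximize a cumulative outcome under a budget. Their method plans with a parametric branching process. Assuming that this model is correct, they bound the loss of the estimated policy over a bounded amount of further spending. They leave open a regret theory that accounts for the difference between the branching process and the network.

That difference changes the nature of the problem. In a branching process, a coupon behaves in the same way at the end of the study as at the beginning. On a network, recruitment chains collide and neighborhoods are exhausted. The best early decisions depend on how this will happen, and they cannot be revised afterwards. Moreover, the network has far more parameters than the study has observations. It is not clear that sublinear regret is possible at all.

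Later work does not settle this question. Pan et al. (2026) and Kong et al. (2026) give planning algorithms for models in which recruits are drawn from distributions that do not deplete. Gleich et al. (2026) prove regret bounds under an unknown interference network, but they treat the same individuals in many rounds. Two results on extrapolation are closer to our approach. Cortez et al. (2022) estimate treatment effects on an unknown network by polynomial extrapolation from a staggered rollout, assuming interactions of bounded order. Keliger and Horváth (2025) show that a deterministic, uncontrolled epidemic on a dense graph can be predicted from an initial segment of all its node trajectories, although recovering the graph is ill-conditioned. We need to predict a stochastic process, on a graph that may be sparse, under every schedule of incentives, from one noisy trajectory.

We make four contributions: (1) we construct a design with sublinear regret over the whole study, uniformly over all networks with bounded local recruitment rates; (2) we show that its rate is minimax optimal up to the constant in the exponent, and that $\log\log n$ is the order of the longest duration at which sublinear regret is attainable; (3) we obtain sublinear regret from a single seed on well-connected networks; and (4) we give simultaneous confidence intervals for the values of all schedules. The design uses only the running totals of outcome and cost.

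Several tools are classical. We expand in iterated integrals as in Fliess (1981), and our pilot plays the role of a universal input in the sense of Sussmann (1979). The factorial bound on products of generators adapts an argument from spin systems (Robinson, 1968). Our forecast is a version of analytic continuation along a chain of disks (see Trefethen, 2020). We prove each of these in the form needed.

Section 1 describes the recruitment process. Section 2 presents the design and the regret bounds, and Section 3 treats inference. Proofs are in the Supplemental Materials.

## 1 Setup and Notation

Fix a constant $K\ge3$, an integer budget $n$, and a duration $T\ge1$. The population is a finite set of unknown size. Individual $j$ has a state $z_j$ in a finite set, with $z_j=0$ meaning that $j$ has not been recruited. A nonzero state may record the recruiter, the coupons received and still held, and any unobserved variables. It determines an outcome $y_j(z_j)\in[0,1]$ and a cost $c_j(z_j)\in[1,K]$, and we set $y_j(0)=c_j(0)=0$. Write $|z|$ for the number of participants, and let
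$$Y(z)\triangleq\sum_j y_j(z_j),\qquad C(z)\triangleq\sum_j c_j(z_j).$$

The researcher has a library of $M\ge2$ allocation *rules*. A rule specifies which coupons and incentives an arriving participant receives, for example as a function of her covariates and of the coupon she redeems. A grid approximation to the policy class of Weltz et al. (2025) is one such library.

While rule $m$ is in force, the state $Z_t$ is a Markov jump process with generator $\mathcal L_m$. It starts at $Z_0=0$ unless stated otherwise. Each jump recruits at most one person. Participants remain participants, and their outcomes and costs never change. The study ends at time
$$\varrho\triangleq\min\big[T,\ \inf\{t:C(Z_t)\ge n\}\big],$$
so it has at most $n$ participants.

**Assumption 1 (Local recruitment).** There is a finite collection of *opportunities* $e$, each with a rate $\lambda_e$ and a set $S_e$ of at most $K$ individuals, such that
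$$\mathcal L_mF(z)=\sum_e\lambda_e\{F(\phi_{e,m}z)-F(z)\}.$$
The map $\phi_{e,m}$ reads and changes only the states in $S_e$. For every individual $j$, $\sum_{e:j\in S_e}\lambda_e\le K$.

**Assumption 2 (Seeding).** The opportunities that can change the state when no member of $S_e$ has been recruited have total rate at most $Kn$.

Assumption 1 covers recruitment at exponential rates along edges, as in Crawford (2016), on any graph with bounded weighted degrees. The graph may be sparse or dense, directed, clustered, or disconnected. On graphs of bounded degree, the assumption also covers recruiters who choose among their unrecruited neighbors with arbitrary preferences, and people whose decision to join depends on which friends have joined. Random outcomes, lost coupons, and rates that depend on the coupon type are represented by using several opportunities for the same set. Each individual may have her own rates and responses, unrelated to her covariates. Assumption 2 says that seeds arrive over time, at a total rate no larger than the scale of the study.

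A *schedule* is a measurable map $u$ from time to $\{1,\ldots,M\}$. A *strategy* $\pi$ is a random schedule that is predictable for a filtration in which $Z$ is adapted and $F(Z_t)-\int_0^t\mathcal L_{u(s)}F(Z_s)\,ds$ is a martingale for every $F$. Its value is $V(\pi)\triangleq\mathbb E\,Y(Z_\varrho)$.

Let $V^{\mathrm{opt}}$ be the supremum of $V(\pi)$ over all strategies. This is the value of an oracle that knows the population, observes the hidden state, and may change rules at any moment. A *design* is a strategy that uses only $(n,K,T,M)$, independent randomization, and the recorded history of arrival times, recruiters, covariates, allocations, outcomes, and costs. The minimax regret is
$$\mathrm{Reg}(n,T)\triangleq\inf_{\text{designs }\pi}\ \sup\ \{V^{\mathrm{opt}}-V(\pi)\},$$
where the supremum is over all populations with $M$ rules that satisfy Assumptions 1 and 2.

## 2 Reinforcement Learning without a Working Model

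The design runs a short pilot, estimates how the running totals respond to sequences of rules, and extrapolates to the full study. For a word $w$ in the letters $1,\ldots,M$, write $|w|$ for its length. Let $\mathcal L_\emptyset$ be the identity and $\mathcal L_{wm}\triangleq\mathcal L_m\mathcal L_w$. The quantities we estimate are $\mathcal L_wh(Z_0)$ for $h\in\{Y,C/K\}$ and $|w|$ up to order $\sqrt{\log n}$.

Set $R\triangleq4K^2$. In describing the design we multiply time by $R$, so that the deadline becomes $H\triangleq RT$. Put $J\triangleq\lceil16H\rceil$ and $q\triangleq9M+1$, and let $k$ be the largest multiple of $2^J$ with $q^{26k^2}\le n$. Define
$$\tau\triangleq q^{-3k},\qquad \varepsilon\triangleq2^{-k/2^J}.$$
If $k<2^{J+1}$, the bounds below are trivial; in that case use rule 1 throughout and set all forecasts to zero.

For a schedule $u$ and a word $v=v_1\cdots v_j$, define
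$$I_v(s,t)\triangleq\int_{s<t_j<\cdots<t_1<t}\ \prod_{i=1}^j\mathbb I\{u(t_i)=v_i\}\,dt_1\cdots dt_j,\qquad I_\emptyset\triangleq1 .$$
Note that $\sum_{|v|=j}I_v(s,t)=(t-s)^j/j!$. The design $\widehat\pi$ has four steps.

1. **Pilot.** Let $\delta_j\triangleq\tau q^{j-2k}$. A block of level $0$ is an interval of length $\delta_0$ on which rule 1 is used. A block of level $j$ consists of $M+1$ blocks of level $j-1$, separated by $M$ gaps of length $8\delta_{j-1}$, with rule $m$ used in the $m$th gap. Its length is $\delta_j$. On $[0,\tau]$, run one block of level $2k$.

2. **Estimation.** For each $h\in\{Y,C/K\}$, let $\widehat\theta$ be the minimizer, of least Euclidean norm, of
$$\sup_{t\le\tau}\Big|h(Z_t)/n-\sum_{|w|\le2k}\theta_wI_w(0,t)\Big|,$$
where the integrals are those of the pilot.

3. **Forecasting.** Given a schedule $u$ on $[0,H]$, start from $\widehat a_w(0)\triangleq\widehat\theta_w$ for $|w|\le k$. For $i=0,\ldots,J-1$, times $t\le H$ in $[i/16,(i+1)/16]$, and $|w|\le k/2^i$, set
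$$\widehat a_w(t)\triangleq\sum_{v:\,|wv|\le k/2^i}\widehat a_{wv}(i/16)\,I_v(i/16,t).$$
The curve $n\widehat a_\emptyset$ forecasts $h$, which gives forecasts $\widehat Y_u$ and $\widehat C_u$. Let $\widehat\varrho_u$ be the first time that $\widehat C_u\ge(1-2K\varepsilon)n$, or $H$ if there is none. Put $\widehat V(u)\triangleq\widehat Y_u(\widehat\varrho_u)$.

4. **Planning.** Let $\widehat V^{\mathrm{opt}}$ be the supremum of $\widehat V$ over step schedules with rational switching times. In a fixed enumeration of these schedules, take the first $\widehat u$ with $\widehat V(\widehat u)\ge\widehat V^{\mathrm{opt}}-\varepsilon n$. At each time $t>\tau$, use rule $\widehat u(t-\tau)$.

### 2.1 Asymptotic Regret Bounds

Define
$$r_n\triangleq\exp\Big\{-\frac{2^{-16RT}}{40}\sqrt{\frac{\log n}{\log M}}\Big\}.\tag{1}$$

**Theorem 2.1.** *Under Assumptions 1 and 2,*
$$V^{\mathrm{opt}}-V(\widehat\pi)\le36Kn\,r_n .$$

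The bound does not depend on the size or structure of the population. For fixed $K$ and $T$, it is $o(n)$ whenever $M=n^{o(1)}$. The next result shows that neither the rate nor the restriction on $T$ can be substantially improved.

**Theorem 2.2.** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, $K\ge3$, and $M\ge2$:*

*(a) $\mathrm{Reg}(n,T)\ge n\exp(-12\sqrt{\log n})$ for every $T\ge1$;*

*(b) $\mathrm{Reg}(n,T)\ge cn$ for every $T\ge7\log\log n$.*

*Both bounds hold on networks of bounded degree, even if the oracle is replaced by the better of two fixed allocations.*

Together, the theorems show that for fixed $K$, $T$, and $M$ there is $c_1>0$ with
$$n\,e^{-12\sqrt{\log n}}\ \le\ \mathrm{Reg}(n,T)\ \le\ n\,e^{-c_1\sqrt{\log n}}$$
for all large $n$. If $T$ grows with $n$, the minimax regret is $o(n)$ when $T\le(\log\log n)/(100K^2)$, and it is of order $n$ when $T\ge7\log\log n$.

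The two populations used in part (a) differ only in what happens after a coupon is offered to someone who has already participated. Their collision-free branching approximations are identical. Exact knowledge of that approximation would therefore not improve the rate.

### 2.2 A Dense Network Example

For fixed $T$, a study can recruit order $n$ people only if it has order $n$ seeds. Theorem 2.2(b) shows that long studies require more structure. We now consider a supercritical study with one seed and no deadline.

Each participant receives $L$ coupons, whose types the rule in force determines from her covariates. Each coupon is redeemed at rate one. A coupon of type $a$ held by $i$ recruits an unrecruited person $j$ with probability proportional to $p_a(i,j)$, where $p_a(i,\cdot)$ is an unknown probability vector. The recruit's outcome and cost have a finitely supported distribution on $[0,1]\times[1,K]$ that may depend on $i$, $j$, $a$, and the rule. We require that

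- (C1) $2\le L\le K$;
- (C2) $p_a(i,j)\le1/(4Kn)$ for all $a,i,j$;
- (C3) $\sum_j\min\{p_a(i,j),p_{a'}(i',j)\}\ge1/K$ for all $a,a',i,i'$.

For example, take the latent distance graph of Weltz et al. (2025), with covariates in a compact set and neighbor selection weights bounded above and away from zero. With high probability, any two people share a fixed fraction of the population as neighbors. Conditions (C2) and (C3) then hold for a suitable $K$ and all budgets up to a fixed fraction of the population size.

**Theorem 2.3.** *Under Conditions (C1)–(C3), there are constants $c_2,c_3>0$, depending only on $K$ and $M$, and a design $\pi$ such that*
$$V^{\mathrm{opt}}-V(\pi)\le c_2\,n(\log n)^{-c_3}\qquad(n\ge2).$$

The design uses rule 1 for a vanishing fraction of the budget and then applies $\widehat\pi$ with a different constant $R$. We do not claim that this rate is sharp.

## 3 Inference for Counterfactual Schedules

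The pilot also tells the researcher what every other schedule would have achieved, although the network is not identifiable.

**Theorem 3.1.** *Under Assumptions 1 and 2, with probability at least $1-2r_n$,*
$$\sup_u|\widehat V(u)-V(u)|\le16Kn\,r_n\qquad\text{and}\qquad|\widehat V^{\mathrm{opt}}-V^{\mathrm{opt}}|\le16Kn\,r_n,$$
*where the supremum is over all deterministic schedules.*

The resulting intervals are simultaneous, so they remain valid for schedules chosen after seeing the data.

## 4 Discussion

Learning within a single RDS study does not require a correct working model or an estimate of the network. Bounded local rates suffice. The price of this generality is that regret per unit of budget decays more slowly than every power of $n$. A polynomial guarantee must rest on further assumptions about the network.

These results describe statistical limits. The constants are far too large for field use, and we have not shown that the planning step can be computed efficiently. The upper bounds rely on exponential clocks and do not cover deterministic delays. The oracle may switch rules freely but is confined to the library. The sharp dependence on $M$ and the optimal rate in Section 2.2 remain open.

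---

# Supplemental Materials

## 5 Glossary

| Symbol | Meaning |
|---|---|
| $n,\ T,\ \varrho$ | budget, deadline, and time at which the study ends |
| $M,\ u$ | number of rules and schedule |
| $\mathcal L_w,\ I_w$ | product of generators and iterated integral for the word $w$ |
| $R,\ H$ | growth constant and rescaled deadline $RT$ |
| $k,\ J$ | initial order and number of steps of the forecast |
| $\tau,\ \eta,\ \varepsilon$ | pilot length, noise tolerance, and forecast accuracy |

## 6 Proof of Theorem 2.1

### 6.1 Growth of Products of Generators

We say that *Condition (G)* holds with constant $R\ge K$ if the following is true for every state with $|z|\le n$. Under each rule, the total jump rate from $z$ is at most $Rn$. In addition, for each possible jump $z\to z'$, each $h\in\{Y,C/K\}$, and each word $w$ of length $\ell\le n/6$,
$$|\mathcal L_wh(z)|\le nR^\ell\ell!,\qquad|\mathcal L_wh(z')-\mathcal L_wh(z)|\le R^{\ell+1}\ell!.$$

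**Lemma 6.1.** *Assumptions 1 and 2 imply Condition (G) with $R=4K^2$.*

*Proof.* We show by induction on $\ell=|w|$ that $\mathcal L_wh=\sum_\alpha F_\alpha$, where $F_\alpha$ depends only on the states in a set $D_\alpha$ of size at most $1+\ell K$, and
$$\sum_{\alpha:\,j\in D_\alpha}\|F_\alpha\|_\infty\le R^\ell\ell!\quad\text{for every }j.\tag{2}$$
For $\ell=0$, this follows from the definition of $h$.

Applying $\mathcal L_m$ gives one term $\lambda_e(F_\alpha\circ\phi_{e,m}-F_\alpha)$ for each pair $(\alpha,e)$ with $D_\alpha\cap S_e\ne\emptyset$. This term depends on $D_\alpha\cup S_e$ and has norm at most $2\lambda_e\|F_\alpha\|_\infty$. The pairs with $j\in D_\alpha$ contribute at most $2K(1+\ell K)R^\ell\ell!$ to the sum in (2). The pairs with $j\in S_e$ contribute at most $2K^2R^\ell\ell!$. The total is at most $R^{\ell+1}(\ell+1)!$, which completes the induction.

A jump changes at most $K$ states, so by (2) it changes $\mathcal L_wh$ by at most $2KR^\ell\ell!$. If $|z|\le n$, the opportunities that can change $z$ have total rate at most $K|z|+Kn\le2Kn$. Multiplying these bounds gives $|\mathcal L_{wm}h(z)|\le nR^{\ell+1}\ell!$. Finally, $|h(z)|\le n$. ∎

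The rest of this section uses only Condition (G), and it allows any fixed initial state with $C(Z_0)\le n/2$. Section 8 needs this generality. Time is rescaled by $R$ throughout.

Let $k_*\triangleq\{\log n/(26\log q)\}^{1/2}$. Since $q\le M^5$ and $2^J\le2^{16RT+1}$, we have $2^{-k_*/2^J}\le r_n$. As $k>k_*-2^J$, it follows that
$$\varepsilon\le2r_n.\tag{3}$$
If $k<2^{J+1}$, then $r_n>1/4$, and Theorems 2.1 and 3.1 hold because all values lie in $[0,n]$. We therefore assume $k\ge2^{J+1}$. In particular, $k\ge32H\ge32K$, $2k+1\le n/6$, and $\varepsilon n\ge1$.

### 6.2 A Pathwise Expansion

Fix any strategy and any deadline at most $2H$. For each $h$, define
$$a_w(t)\triangleq\frac{\mathcal L_wh(Z_t)}{nR^{|w|}}.$$
The vector $a(0)$ does not depend on the strategy. Until the study ends, $|a_w(t)|\le|w|!$ for $|w|\le2k+1$, and
$$a_w(t)=a_w(0)+\int_0^ta_{wu(s)}(s)\,ds+\xi_w(t),\tag{4}$$
where $\xi_w$ is a martingale. Let $\eta\triangleq q^{-6k^2}=\tau^{2k}$. Call a run *regular* if $|\xi_w(t)|\le\eta\,|w|!$ for both choices of $h$, all $|w|\le2k$, and all $t\le\varrho$.

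**Lemma 6.2.** *Under every strategy, the run is regular with probability at least $1-\varepsilon$. On a regular run, if $|w|=\ell\le d\le2k$, $s\le t\le\varrho$, and $x\triangleq t-s<1$, then*
$$\Big|a_w(t)-\sum_{|wv|\le d}a_{wv}(s)I_v(s,t)\Big|\le\ell!\Big\{\binom{d+1}{\ell}x^{d+1-\ell}+\frac{2\eta}{(1-x)^{\ell+1}}\Big\},\tag{5}$$
*where the integrals are those of the realized schedule.*

*Proof.* The martingale $\xi_w/|w|!$ has jumps of size at most $R/n$, occurring at rate at most $n$. Its variance at $\varrho$ is thus at most $2HR^2/n$. There are at most $4M^{2k}$ pairs $(h,w)$. By Doob's inequality and $R\le H$, the probability of an irregular run is at most
$$\frac{8HR^2M^{2k}}{n\eta^2}\le\frac{k^3q^{13k^2}}{n}\le k^3q^{-13k^2}\le2^{-k}\le\varepsilon .$$

For (5), write (4) between $s$ and $t$, and substitute it into itself until the integrand has word length $d+1$. The last integral is at most $(d+1)!\,x^{d+1-\ell}/(d+1-\ell)!$ in absolute value. The martingale increment inside the $j$-fold integral contributes at most $2\eta(\ell+j)!\,x^j/j!$. Summing over $j$ with
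$$\sum_{j\ge0}\binom{\ell+j}{j}x^j=(1-x)^{-\ell-1}\tag{6}$$
gives the result. ∎

Inequality (5) holds path by path, however the schedule was chosen. This allows us to compare the design with an adaptive oracle.

### 6.3 Accuracy of the Pilot

**Lemma 6.3.** *For the pilot schedule and any real numbers $(\beta_w)_{|w|\le2k}$,*
$$|\beta_w|\le\delta_0^{-|w|}\sup_{t\le\tau}\Big|\sum_{|v|\le2k}\beta_vI_v(0,t)\Big|.$$

*Proof.* Let $p_w(t)\triangleq\sum_{|wv|\le2k}\beta_{wv}I_v(0,t)$, with $p_w=0$ when $|w|>2k$. Then $p_w(0)=\beta_w$, and $p_w'(t)=p_{wu(t)}(t)$ between switching times. Let $B_j$ be the maximum of $|p_w(t)|$ over words of length $j$ and times in the closed blocks of level $j$. Set $B_{2k+1}\triangleq0$.

Fix $1\le j\le2k$, a block of level $j$, and a word $wm$ of length $j$. Both endpoints of the block's $m$th gap lie in blocks of level $j-1$. On that gap, $p_w'=p_{wm}$. By the mean value theorem, there is a point of the gap at which
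$$|p_{wm}|\le\frac{2B_{j-1}}{8\delta_{j-1}}.$$
On the whole block we have $|p_{wm}'|\le B_{j+1}$, because either the block lies in one of level $j+1$, or $j=2k$ and $p_{wm}$ is constant. Therefore
$$B_j\le\frac{B_{j-1}}{4\delta_{j-1}}+\delta_jB_{j+1}.$$
With $\gamma_j\triangleq2^j\delta_0\cdots\delta_{j-1}B_j$, this reads $\gamma_j\le(\gamma_{j-1}+\gamma_{j+1})/2$. The sequence $\gamma_0,\ldots,\gamma_{2k+1}$ is convex and ends at zero, so $\gamma_j\le\gamma_0=B_0$. Hence $B_j\le\delta_0^{-j}B_0$. Time zero lies in a block of every level, so $|\beta_w|\le B_{|w|}$. ∎

**Lemma 6.4.** *On a regular run of $\widehat\pi$, the study is still running at time $\tau$, and*
$$|\widehat\theta_w-a_w(s)|\le2^{-k}|w|!\qquad\text{for }|w|\le k\text{ and }s\in\{0,\tau\}.\tag{7}$$

*Proof.* For $h=C/K$ and $t\le\min(\tau,\varrho)$, equation (4) gives $a_\emptyset(t)\le1/(2K)+\tau+\eta<1/K$. Thus the pilot does not exhaust the budget.

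Apply (5) with $w=\emptyset$ and $d=2k$. The fitting criterion at $\theta=a(0)$ is at most $\tau^{2k+1}+4\eta\le5\eta$, so the same bound holds at $\widehat\theta$. Since $\delta_0=q^{-5k}$, Lemma 6.3 applied to $\widehat\theta-a(0)$ gives
$$|\widehat\theta_w-a_w(0)|\le10\eta\,q^{5k^2}=10q^{-k^2}\le2^{-k-1}\qquad(|w|\le k).$$
By (4), also $|a_w(\tau)-a_w(0)|\le\{(k+1)\tau+\eta\}|w|!\le2^{-k-1}|w|!$. ∎

### 6.4 Accuracy of the Forecast

**Lemma 6.5.** *Suppose that a regular run follows the schedule $u(\cdot-s)$ from time $s$ onward, and that $|\widehat\theta_w-a_w(s)|\le2^{-k}|w|!$ for $|w|\le k$. Then the forecast for $u$ satisfies*
$$|\widehat a_\emptyset(t)-a_\emptyset(s+t)|\le\varepsilon\qquad\text{for }0\le t\le\min(H,\varrho-s).$$

*Proof.* Consider step $i$ of the forecast, and write $d=k/2^i$. This is an even integer and is at least $4$. Suppose that at the start of the step the error is at most $2^{-d}|w|!$ for every $|w|\le d$, as it is for $i=0$.

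Take a word of length $\ell\le d/2$. By (5) and (6), its error during the step, divided by $\ell!$, is at most
$$(2^{-d}+2\eta)\Big(\frac{16}{15}\Big)^{\ell+1}+2^{d+1}16^{-(d+1-\ell)}\le2^{-d}\Big\{2\Big(\frac{16}{15}\Big)^{d/2+1}+\frac18\Big\}\le2^{-d/2}.$$
Here we used $2\eta\le2^{-k}$ and $d\ge4$. This is the hypothesis for step $i+1$. Since $d/2\ge k/2^J$ at every step, the case $\ell=0$ proves the lemma. ∎

**Lemma 6.6.** *Suppose that the running totals $Y(t)$ and $C(t)$ of a study with deadline $H$ satisfy $|Y-\widehat Y_u|\le2\varepsilon n$ and $|C-\widehat C_u|\le2K\varepsilon n$ on $[0,\varrho]$. Then*
$$|Y(\varrho)-\widehat V(u)|\le7K\varepsilon n .$$

*Proof.* If $\varrho<H$, then $C(\varrho)\ge n$, and so $\widehat C_u(\varrho)\ge(1-2K\varepsilon)n$. Hence $\widehat\varrho_u\le\varrho$ in all cases. If the inequality is strict, then $C(\widehat\varrho_u)\ge(1-4K\varepsilon)n$. Each participant costs at least one, so at most $4K\varepsilon n+1$ participants arrive after $\widehat\varrho_u$. The total error is at most $4K\varepsilon n+1+2\varepsilon n\le7K\varepsilon n$. ∎

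### 6.5 The Regret Bound

Fix any value of $\widehat\theta$ that satisfies (7) at $s=0$. Run an arbitrary strategy on a separate copy of the study, and suppose that the run is regular. By Lemma 6.5, its normalized totals are within $\varepsilon$ of the forecasts for its realized schedule $u$, extended arbitrarily after the study ends.

The iterated integrals converge uniformly when schedules converge in measure. There is therefore a rational step schedule $u'$ whose normalized forecasts are uniformly within $\varepsilon$ of those for $u$. By Lemma 6.6, the outcome of the run is at most $\widehat V(u')+7K\varepsilon n$. An irregular run has probability at most $\varepsilon$, and all outcomes lie in $[0,n]$. Consequently,
$$V^{\mathrm{opt}}\le\widehat V^{\mathrm{opt}}+8K\varepsilon n.\tag{8}$$

Now run $\widehat\pi$ with its deadline extended to $H+\tau$. On a regular run, Lemma 6.4 gives (7), and hence (8). Apply Lemma 6.5 with $s=\tau$, and Lemma 6.6 to the totals shifted by $\tau$. The final outcome is at least
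$$\widehat V(\widehat u)-7K\varepsilon n\ge\widehat V^{\mathrm{opt}}-8K\varepsilon n\ge V^{\mathrm{opt}}-16K\varepsilon n .$$
Irregular runs lower the expectation by at most $\varepsilon n$. Restoring the deadline loses at most $\tau n\le\varepsilon n$ in expectation, because arrivals occur at rate at most $n$. The regret is thus at most $18K\varepsilon n$, and (3) completes the proof. ∎

## 7 Proof of Theorem 2.2

We construct two populations that usually produce identical data early in the study. In the first, the budget suffices to pay a bonus to everyone who responds to it. In the second, that money is needed for recruits who appear later. In part (a) we may take $T=1$, since slowing all clocks by a common factor preserves Assumptions 1 and 2.

### 7.1 The Two Populations

Let $b=2^d$, with $d$ chosen below. A *cluster* contains a complete binary tree with $b$ leaves. Each leaf enters as a seed at rate one. Each internal vertex $v$ has one opportunity of rate one, involving $v$ and its two children. It acts only if the left child has been recruited and still holds her one usable coupon.

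- In part (a), she gives the coupon to the right child if that person is unrecruited, and otherwise to $v$.
- In part (b), she recruits $v$ if the right child has been recruited, and otherwise keeps the coupon.

In either case, induction on height shows that a vertex can be recruited by its left child only if all leaves below it have entered as seeds. In particular, this is necessary for the root to be recruited.

The root also starts a second complete binary tree of depth $d$. In this *outgoing tree*, each participant recruits each of her two children at rate one. A cluster has fewer than $4b$ members.

Population $P_1$ contains $g\triangleq\lfloor n/(32b)\rfloor$ clusters. Population $P_0$ is the same, except that the roots never join and so the outgoing trees are never reached. Both also contain isolated seeds who arrive at rate one, of whom $f$ are called *responsive*.

There are no covariates. Every participant has cost $1$ and outcome $1/2$, except that a responsive seed who arrives under rule 2 receives a bonus, giving cost $2$ and outcome $3/4$. The rules do not affect recruitment, and any further rules copy rule 2.

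Use the same clocks in both populations. Ignoring the budget, let $A_i$ be the number of arrivals in $P_i$ by time $T$, and let $F$ be the number of responsive arrivals. Set
$$\Delta\triangleq\mathbb E(A_1-A_0)\le n/8,\qquad f\triangleq\lfloor\Delta/2\rfloor .$$
The quantity $\Delta$ depends only on the clusters. The clusters and responsive seeds contribute at most $n/4$ to $\mathbb E(A_0+F)$. Each other isolated seed contributes between $1/2$ and $1$. We can therefore include at most $2n$ of them so that
$$n-1\le\mathbb E(A_0+F)\le n,\qquad\text{and hence}\qquad\mathbb EA_1\ge n-1.$$
Assumptions 1 and 2 hold with $K=3$. Since the clusters and isolated seeds are independent, both $A_0+F$ and $A_1$ have variance at most $16b^2g+4f+2n\le4nb$.

### 7.2 The Cost of an Early Decision

Fix a design, and let $G_i$ be the number of bonuses it pays in $P_i$. Its final outcome is
$$Y=|Z_\varrho|/2+G_i/4=C(Z_\varrho)/2-G_i/4 .$$

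In $P_0$, this is at most $A_0/2+G_0/4$. Always using rule 2 yields at least $A_0/2+F/4-(A_0+F-n)_+/2$, because no outcome exceeds half its cost. The regret in $P_0$ is therefore at least
$$\tfrac14\,\mathbb E(F-G_0)-\sqrt{nb}.$$
In $P_1$, the outcome is at most $(n+1)/2-G_1/4$, whereas always using rule 1 yields $\min(n,A_1)/2$. The regret in $P_1$ is therefore at least
$$\tfrac14\,\mathbb EG_1-\sqrt{nb}-1.$$

Let $t_0\triangleq(2n)^{-1/b}$. Let $E$ be the event that in no cluster have all $b$ seeding clocks rung by time $t_0$. Then $\mathbb P(E)\ge1-gt_0^b\ge1/2$, and $E$ is independent of the responsive seeds.

Give the design the same randomization in both populations. On $E$, the two recorded histories agree through time $t_0$. Each responsive seed whose clock rings by then receives a bonus in both populations or in neither. She is thus counted in $G_1$ or in $F-G_0$. It follows that
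$$\mathbb E(F-G_0)+\mathbb EG_1\ge\tfrac12f(1-e^{-t_0})\ge ft_0/4 .$$
In at least one of the two populations, the regret is at least
$$ft_0/32-2\sqrt{nb}.\tag{9}$$

### 7.3 Choice of Depth

*Part (a).* Take $\sqrt{\log n}\le b<2\sqrt{\log n}$. Place consecutive windows of lengths $2^{-\ell-1}$, $\ell=0,\ldots,d$, inside $[0,1]$. The root is recruited in $P_1$ if, for every $\ell$, each clock at height $\ell$ first rings in window $\ell$. This has probability at least
$$\prod_{\ell=0}^d\big(e^{-1}2^{-\ell-1}\big)^{b2^{-\ell}}\ge e^{-b(2+4\log2)}\ge e^{-5b}.$$
Hence $\Delta\ge ge^{-10\sqrt{\log n}}$. Also $t_0\ge\frac12e^{-\sqrt{\log n}}$. For large $n$, (9) is at least $ne^{-12\sqrt{\log n}}$.

*Part (b).* Take $\log n\le b<2\log n$, so that $t_0\ge e^{-2}$. By memorylessness, the waiting times of the vertices after they become eligible are independent standard exponentials. The arrival time of a given leaf of the outgoing tree is the maximum of $b$ sums, each of $2d+1$ such variables. By Chernoff's bound, it exceeds $T$ with probability at most
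$$b\,2^{2d+1}e^{-T/2}=2b^3e^{-T/2}.$$
This is at most $1/2$ when $T\ge7\log\log n$ and $n$ is large. Thus $\Delta\ge gb/2\ge n/128$, and (9) is at least $cn$. ∎

## 8 Proof of Theorem 2.3

Recruitment probabilities in Section 2.2 depend on all of a recruiter's contacts, so Assumption 1 need not hold. We verify Condition (G) directly, and then show that the first participants have little effect on the optimal value. By increasing $c_2$, we may assume that $n$ is large.

### 8.1 Verification of Condition (G)

**Lemma 8.1.** *Conditions (C1) and (C2) imply Condition (G) with $R=800K$.*

*Proof.* Encode $z$ by the vector $x$ with coordinates $x_{j\sigma}\triangleq\mathbb I(z_j=\sigma)/n$, for $\sigma\ne0$. Write $x_{j\cdot}\triangleq\sum_\sigma x_{j\sigma}$. Consider a transition in which $i$, in state $\sigma$, uses a specified coupon of type $a$ to recruit $j$, who receives a specified new state with probability $\nu$. It has rate $n\,r(x)$, where
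$$r(x)=\nu\,x_{i\sigma}\,\frac{p_a(i,j)(1-nx_{j\cdot})}{1-n\sum_lp_a(i,l)x_{l\cdot}}.$$
It moves $x$ by $v/n$ for a fixed vector $v$ with $\|v\|_1\le3$.

Extend these formulas to complex $x$ with $\|x\|_1<4$. By (C2), the denominator has modulus at least $1/2$, and $\sum_jp_a(i,j)|1-nx_{j\cdot}|\le3/2$. Summing over all transitions gives $\sum|r(x)|\le12K$.

The generator sends $nf(x)$ to $n\mathcal Af(x)$, where
$$\mathcal Af(x)\triangleq\sum r(x)\,n\{f(x+v/n)-f(x)\}.$$
Suppose that $f$ is holomorphic and bounded by $B$ on the $\ell^1$ ball of radius $\rho\le4$, and let $\delta\ge6/n$. For $\|x\|_1<\rho-\delta$, Cauchy's estimate along the segment from $x$ to $x+v/n$ gives
$$n|f(x+v/n)-f(x)|\le6B/\delta.\tag{10}$$
Hence $\mathcal Af$ is holomorphic and bounded by $72KB/\delta$ on that smaller ball.

The function $h/n$ is linear in $x$ and bounded by $4$ on the ball of radius $4$. For $1\le\ell\le n/6$, apply the last bound $\ell$ times with $\delta=1/\ell$. On the ball of radius $3$, the function representing $\mathcal L_wh/n$ is bounded by
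$$4(72K\ell)^\ell\le4(200K)^\ell\ell!\le R^\ell\ell!.$$
For $0\le\ell\le n/6$, inequality (10) with $\delta=1$ bounds each jump of $\mathcal L_wh$ by $24(200K)^\ell\ell!\le R^{\ell+1}\ell!$. Finally, $|h(z)|\le n$, and the total jump rate is at most $Kn$. ∎

### 8.2 Forgetting the First Participants

Let $\kappa\triangleq1/(2K)$. Write $V^{\mathrm{opt}}(z)$ for the optimal expected total outcome when the study starts from $z$ and has no deadline.

**Lemma 8.2.** *If $z$ is reachable from the seed and has $v_0\le n/(2K)$ participants, then*
$$V^{\mathrm{opt}}(z)\ge V^{\mathrm{opt}}-c_4\,n(v_0/n)^{\kappa/2},$$
*where $c_4$ depends only on $K$.*

*Proof.* Run an arbitrary strategy from the seed until it has $v_0$ participants. Then start a second copy from $z$, and let it use whichever rule the first copy uses. Continue both to $n$ participants, using rule 1 after the first copy's budget is spent.

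With $v$ participants, each copy has $(L-1)v+1$ outstanding coupons. Pair the coupons across copies and give each pair one clock. A pair is *matched* if its coupons have the same holder and type. When a clock rings, couple the two recruits maximally and pair their new coupons. If the same person is recruited, all $L$ new pairs are matched. If the redeemed pair was also matched, give her the same outcome and cost in both copies and call the arrival *concordant*. Each copy has the correct generator in the joint filtration, so the second copy follows a strategy in the sense of Section 1.

Let $U_v$ count the unmatched pairs. Let $D_v$ be $v_0$ plus the number of later arrivals that are not concordant. Each copy has at most $D_v$ participants who are absent from the other. By (C2), a matched pair therefore recruits different people with probability at most $D_v/n$. By (C2) and (C3), any pair recruits the same person with probability at least $1/K-2n/(4Kn)=\kappa$.

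The next pair to ring is uniformly distributed, and $L(1-\kappa)-1\le(L-1)(1-\kappa)$. Conditionally on the past,
$$\mathbb EU_{v+1}\le U_v+\frac{(1-\kappa)U_v}{v}+\frac{LD_v}{n},\qquad\mathbb ED_{v+1}\le D_v+\frac{U_v}{v}+\frac{D_v}{n}.$$
For $W_v\triangleq U_v+\kappa D_v/2$, these give
$$\mathbb EW_{v+1}\le\Big\{1+\frac{1-\kappa/2}{v}+\frac{2(L+1)}{\kappa n}\Big\}\mathbb EW_v .$$
Since $W_{v_0}\le(L+1)v_0$, we obtain $\mathbb ED_n\le c_5\,v_0(n/v_0)^{1-\kappa/2}$, with $c_5$ depending only on $K$.

After any number of arrivals from $v_0$ to $n$, the total outcomes of the copies differ by at most $D_n$, and their total costs differ by at most $KD_n$. Their sample sizes on exhausting the budget thus differ by at most $KD_n+1$. Their final outcomes differ by at most $(K+1)D_n+1$. Taking expectations proves the lemma. ∎

### 8.3 The Regret Bound

Set $R=800K$ and define
$$\alpha\triangleq\frac1{64R},\qquad v_0\triangleq\lceil n(\log n)^{-\alpha}\rceil,\qquad T\triangleq\log(n/v_0)+2.$$
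Use rule 1 until there are $v_0$ participants. At most $n/2$ has then been spent. Run $\widehat\pi$ from the resulting state, with constant $R$ and duration $T$, and use rule 1 afterwards.

Under every strategy, the time from $v_0$ to $n$ participants is a sum of independent exponentials with rates $(L-1)v+1\ge v$. Its mean is at most $T-1$, and its variance is at most $2/v_0$. By Chebyshev's inequality, imposing the deadline lowers the optimal value by at most $2n/v_0$.

By Lemma 8.1, the argument of Section 6 applies conditionally on the starting state. Combining it with Lemma 8.2 bounds the regret by
$$c_4\,n(v_0/n)^{\kappa/2}+2n/v_0+36Kn\,r_n .$$
Since $2^{-16RT}\ge2^{-32R}(\log n)^{-1/4}$, equation (1) gives $r_n\le\exp\{-c_6(\log n)^{1/4}\}$, where $c_6>0$ depends only on $K$ and $M$. The theorem follows with $c_3=\alpha\kappa/2$. ∎

## 9 Proof of Theorem 3.1

By Lemmas 6.2 and 6.4, inequality (7) holds with probability at least $1-\varepsilon$. Fix such a value of $\widehat\theta$ and any deterministic schedule $u$.

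By Lemmas 6.5 and 6.6, every regular run of $u$ has an outcome within $7K\varepsilon n$ of $\widehat V(u)$. Outcomes lie in $[0,n]$, so conditioning on regularity changes their mean by at most $\varepsilon n$. Hence
$$|V(u)-\widehat V(u)|\le8K\varepsilon n\qquad\text{for every }u.$$
Taking a supremum over rational step schedules gives $\widehat V^{\mathrm{opt}}\le V^{\mathrm{opt}}+8K\varepsilon n$, and (8) is the corresponding bound in the other direction. The theorem follows from (3). ∎
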